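Claude

*Autonomous unpublished manuscript*

*Mathematics*

# Nonparametric Estimates of the Entropy Rate of a Hidden Markov Sequence and Their Accuracy without Identifiability

**ABSTRACT:** Observations in $[0,1]^d$ are conditionally independent given an unobserved stationary regular Markov chain with finitely many states. The transition matrix and the conditional densities are unknown. The densities are bounded away from zero and Hölder continuous of order $s\le1$. No identifiability condition is imposed. We estimate the logarithm of the true joint density at the observed sample with mean error $n^{d/(4s+d)}$, up to a logarithmic factor, and show that the exponent is optimal. Consequently, the minimax risk for the entropy rate has exact order $n^{-1/2}$ if $s>d/4$, and order $n^{-4s/(4s+d)}$ up to a logarithmic factor if $s\le d/4$. These are the exponents for independent observations. For $d\le3$, a single estimate is asymptotically normal for all such sequences with $s>d/4$, whatever the number of states.

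**Key words:** chain dependence, hidden Markov model, entropy rate, minimax risk

Kvatadze and Pharjiani [1] bounded the error of kernel estimates of the marginal density for observations controlled by a hidden sequence. They fixed the hidden trajectory, which makes the observations independent, and compared their bounds for independent and for Markov control. The marginal density, however, says nothing about the dependence itself. We study the joint density of the whole sample and its exponential rate of growth, the entropy rate. The question is whether hidden chain dependence makes this quantity harder to estimate than the entropy of independent observations.

Let $\{\xi_t,X_t\}_{t\in\mathbb Z}$ be strictly stationary, with $\xi_t\in\{1,\dots,K\}$ and $X_t\in[0,1]^d$. Only $X_1,\dots,X_n$ are observed.

**Definition 1** (cf. [1, 2]). The sequence $\{X_t\}$ has *chain dependence* if $\{\xi_t\}$ is a Markov chain and, given its trajectory, the $X_t$ are independent with densities $f_{\xi_t}$.

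Write $Q$ for the transition matrix, $\pi$ for the stationary law, and $\theta=(Q,f_1,\dots,f_K)$. The sample has the density

$$p_\theta(x_1,\dots,x_n)=\sum_{i_1,\dots,i_n}\pi_{i_1}\prod_{t=2}^nQ_{i_{t-1}i_t}\prod_{t=1}^nf_{i_t}(x_t).$$

**Definition 2.** Put $\ell_n(\theta)=\log p_\theta(X_1,\dots,X_n)$. The *entropy rate* and the *divergence rate* are

$$h(\theta)=-\lim_{n\to\infty}\frac1nE_\theta\ell_n(\theta),\qquad \mathcal K(\theta,\theta_0)=\lim_{n\to\infty}\frac1nE_\theta[\ell_n(\theta)-\ell_n(\theta_0)].$$

## Known results for independent observations and for hidden Markov sequences.

For independent observations, the theory of smooth integral functionals of a density is due to Bickel and Ritov [3], Birgé and Massart [4], Laurent [5], and Kerkyacharian and Picard [6]. The rate changes from $n^{-1/2}$ to $n^{-4s/(4s+d)}$ at $s=d/4$. This covers the entropy of a density bounded away from zero. Without such a bound the rates are different [7].

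The entropy rate of a hidden Markov sequence depends on the entire past and in general has no closed form; see Blackwell [8], and [9] for its analyticity in parametric models. Its estimation for fully observed chains with many states is studied in [10].

In nonparametric hidden Markov models, $\theta$ is identifiable up to relabelling if $Q$ is invertible and the $f_i$ are linearly independent [11]. Estimates under conditions of this kind are given in [12]. Their possible accuracy deteriorates as the observations approach independence [13]. Lehéricy [14] bounds the divergence rate of a penalized maximum likelihood fit. The cross-entropy of a fitted model overestimates $h$ by exactly this divergence. At the usual order $n^{-2s/(2s+d)}$, that bias is $o(n^{-1/2})$ only for $s>d/2$. We know of no earlier minimax result for $h$ in this model.

Our construction does not estimate $\theta$. It reveals the binary digits of all the observations, one level at a time. At fine levels, the likelihood of the new digits is almost quadratic in their conditional means. These means lie near one of a controlled number of linear spaces, however degenerate $\theta$ may be.

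Several ingredients are borrowed:

- the likelihood bound for a finite alphabet is familiar from universal coding (cf. [15]);
- maxima of chi-square type statistics over linear spaces appear in testing [16];
- truncated sums are used as in robust mean estimation [17];
- coarsening one factor of a cubic statistic goes back to [6];
- the prior in the lower bound is that of [18, 4].

We now fix the notation. Let $K,r,d$ be positive integers, $0<\delta<1/K$, $L>0$ and $0<s\le1$. Denote by $\Theta$ the set of all $\theta$ such that

$$(Q^r)_{ik}\ge\delta,\qquad f_i\ge\delta,\qquad |f_i(x)-f_i(y)|\le L|x-y|^s\tag{1}$$

for all $i,k,x,y$. The $f_i$ are then uniformly bounded. The matrix $Q$ may be singular or contain zeros, and the $f_i$ may be linearly dependent or equal.

Unless stated otherwise, $c,C>0$ and $\rho\in(0,1)$ depend only on $K,r,d,\delta,L,s$ and may change from line to line. The Euclidean norm is $|\cdot|$. The distance on $\Theta$ is $|Q-Q'|+\max_i\sup|f_i-f_i'|$. By the Kolmogorov–Tikhomirov bound for Hölder balls [19], for $0<a\le1$ there is an $a$-net $\mathcal N\subset\Theta$ with

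$$1+\log\#\mathcal N\le Ca^{-d/s}.\tag{2}$$

The first two lemmas are standard (cf. [20]). We include proofs to make their uniformity clear.

**Lemma 1.** *Let $Q$ satisfy (1), and let $g_1,\dots,g_n\in[\delta,C]^K$. Multiply the law of the stationary chain by $\prod_tg_t(\xi_t)$ and normalize. Let $\gamma_t$ be the new law of $\xi_t$. Define $\gamma_t'$ likewise from $Q',g'$, subject to the same bounds.*

*(a) Under the new law, $\xi$ is a Markov chain. The laws of $\xi_{t+k}$ given any two values of $\xi_t$ differ by at most $C\rho^k$.*

*(b) $|\gamma_t-\gamma_t'|\le C|Q-Q'|+C\sum_k\rho^{|t-k|}|g_k-g_k'|$.*

*(c) If $|\varphi_t|\le v_t$ and $S=\sum_t\varphi_t(\xi_t)$, then $E\exp(S-ES)\le\exp(C\sum_tv_t^2)$ under the new law.*

**Proof.** Put $G_t=\operatorname{diag}g_t$. Then $\gamma_t(i)$ is proportional to $F_t(i)g_t(i)B_t(i)$, where

$$F_t=\pi(G_1Q)\cdots(G_{t-1}Q),\qquad B_t=(QG_{t+1})\cdots(QG_n)\mathbf 1 .$$

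Group the factors into blocks of $r$, starting from $t$. Every block has entries in $[c,C]$. So do the two leftover vectors containing $\pi$ and $\mathbf 1$, because $\pi Q=\pi\ge\delta$ and $Q\mathbf 1=\mathbf 1$. Thus the new $r$-step transition probabilities are at least $c$, which gives (a).

The blocks and the leftover vectors are Lipschitz functions of $Q$ and of the weights they contain. By Birkhoff's theorem [21, Ch. 3], a matrix with entries in $[c,C]$ contracts Hilbert's projective metric by a fixed factor less than one. Replacing the blocks one at a time gives (b).

By (a), the $t$-th martingale difference of $S$ is bounded by $C\sum_{k\ge t}\rho^{k-t}v_k$. The squares of these bounds sum to at most $C\sum v_t^2$, so Hoeffding's lemma gives (c). ∎

Lemma 1 applies to every conditional law of the chain used below. The weight $g_t(i)$ is $f_i(X_t)$ if $X_t$ is known, the average of $f_i$ over a cell if only the cell of $X_t$ is known, and $1$ if nothing is known. With all weights equal to $1$, part (a) shows that $\{\xi_t,X_t\}$ is $\varphi$-mixing with coefficients at most $C\rho^k$.

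**Lemma 2.** *The limits in Definition 2 exist on $\Theta$, and*

$$E_\theta|\ell_n(\theta)+nh(\theta)|\le C\sqrt n .$$

*Moreover, $n^{-1/2}(\ell_n(\theta)+nh(\theta))$ converges in law to $N(0,\sigma^2(\theta))$, where $\sigma^2(\theta)=\lim n^{-1}\operatorname{Var}_\theta\ell_n(\theta)$ may be zero.*

**Proof.** Let $\theta'\in\Theta$. By Lemma 1(b), $\log p_{\theta'}(X_t\mid X_{t-k},\dots,X_{t-1})$ is within $C\rho^k$ of a bounded stationary limit $Y_t(\theta')$. Together with mixing, this gives, for all $\theta,\theta',\theta''\in\Theta$,

$$\Big|\ell_n(\theta')-\sum_{t=1}^nY_t(\theta')\Big|\le C,\qquad |\operatorname{Cov}_\theta(Y_0(\theta'),Y_k(\theta''))|\le C\rho^{|k|}.\tag{3}$$

The existence of the limits and the moment bound follow. The central limit theorem holds for functions of a $\varphi$-mixing sequence with $\sum\varphi_k^{1/2}<\infty$ whose finite-window approximations have summable $L_2$ errors [22, Theorem 21.1]. It therefore applies to $Y_t(\theta)$. ∎

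**Lemma 3** (see [23]). *Suppose that $E\exp\langle v,\zeta\rangle\le\exp(\tau^2|v|^2/2)$ for all $v\in\mathbb R^n$. For an orthogonal projection $\Pi$ of rank $k$ and $\lambda>0$,*

$$P\{|\Pi\zeta|^2>\tau^2(k+2\sqrt{k\lambda}+2\lambda)\}\le e^{-\lambda}.$$

## Main Results.

Put $\kappa=1$ if $s\ge d/4$, and $\kappa=5/2$ if $s<d/4$.

**Theorem 1.** *For $n\ge2$ there is a statistic $\hat\ell_n$, depending only on the sample and on the constants defining $\Theta$, such that*

$$\sup_{\theta\in\Theta}E_\theta|\hat\ell_n-\ell_n(\theta)|\le Cn^{d/(4s+d)}\log^\kappa n.\tag{4}$$

*The estimate $\hat h_n=-\hat\ell_n/n$ satisfies*

$$\sup_{\theta\in\Theta}E_\theta|\hat h_n-h(\theta)|\le C\big(n^{-1/2}+n^{-4s/(4s+d)}\log^\kappa n\big).\tag{5}$$

**Proof.** By Lemma 2 it suffices to prove (4), and we may assume that $n$ is large. Put $u=s/d$. Let $N=2^J$ be the least power of two that is at least $n^{1/(1+4u)}$. Thus $n\le N^{1+4u}\le Cn$.

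Bisect the cube repeatedly, taking the coordinates in cyclic order. Level $j$ consists of $2^j$ congruent cells of diameter at most $C2^{-j/d}$. Let $f_i^j$ be the function obtained by averaging $f_i$ over these cells. Let $\ell^j(\theta)$ be $\ell_n(\theta)$ with each $f_i$ replaced by $f_i^j$. Then $2^{-jn}\exp\ell^j(\theta)$ is the probability of the observed sequence of cells. Omitting the true parameter, we have

$$\ell_n=\ell^J+\sum_{j=J}^{2J-1}\Lambda_j+(\ell_n-\ell^{2J}),\qquad\Lambda_j=\ell^{j+1}-\ell^j.\tag{6}$$

*Step 1. The first and the last term.* The vector $(Q,f_1^J,\dots,f_K^J)$ has at most $CN$ bounded coordinates. Choose $\mathcal N_0\subset\Theta$ that approximates every such vector coordinatewise within $1/n$, with $\log\#\mathcal N_0\le CN\log n$. Put

$$\hat\ell^J=\max_{\theta'\in\mathcal N_0}\ell^J(\theta').$$

Write the likelihood as a product of predictive densities. Lemma 1(b) then gives $\hat\ell^J\ge\ell^J-C$. Each likelihood ratio has mean one, so $E\exp(\hat\ell^J-\ell^J)\le\#\mathcal N_0$. By Jensen's inequality,

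$$E|\hat\ell^J-\ell^J|\le CN\log n.\tag{7}$$

The mean of $\ell_n-\ell^{2J}$ is a Kullback–Leibler divergence. It can only increase if the chain is also observed, so it is at most $Cn\max_i\sup|f_i-f_i^{2J}|^2\le CnN^{-4u}$. The negative part of a log-likelihood ratio has mean at most one. Hence

$$E|\ell_n-\ell^{2J}|\le CN.\tag{8}$$

*Step 2. Expansion at one level.* Fix $J\le j<2J$ and put

$$D=2^j,\qquad\varepsilon=D^{-u},\qquad a=(D/N^2)^u .$$

Let $\mathcal N$ be an $a$-net as in (2). We call its elements candidates, and denote by $\theta^*$ a candidate within $a$ of $\theta$. Since $N\le D\le N^2$,

$$\varepsilon\le a\le1,\qquad n\varepsilon^4\le na^2\varepsilon^2\le N,\qquad H:=1+\log\#\mathcal N\le CN^2/D.\tag{9}$$

Let $A_t$ be the level-$j$ cell containing $X_t$, and let $b_t=\pm1$ indicate the half of $A_t$ in which $X_t$ lies. On the two halves of a cell $A$ we have $f_i^{j+1}=f_i^j(A)\pm\Delta_i(A)$, with $|\Delta_i(A)|\le C\varepsilon$. Put $\mu_i(A)=\Delta_i(A)/f_i^j(A)$ and $\mathcal F=\sigma(A_1,\dots,A_n)$.

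Given $\mathcal F$ and the hidden trajectory, the $b_t$ are independent with means $\mu_{\xi_t}(A_t)$. Therefore

$$m_t:=E(b_t\mid\mathcal F)=\sum_i\gamma_t^\theta(i)\mu_i(A_t),\qquad\gamma_t^\theta(i):=P_\theta(\xi_t=i\mid\mathcal F).\tag{10}$$

Put $\zeta=b-m\in\mathbb R^n$. Apply Hoeffding's lemma with the trajectory fixed, and then Lemma 1(c). This gives

$$E(\exp\langle v,\zeta\rangle\mid\mathcal F)\le\exp(\tau^2|v|^2/2),\qquad\tau^2=1+C\varepsilon^2.\tag{11}$$

Let $\tilde m_t=E(b_t\mid\mathcal F,b_1,\dots,b_{t-1})$. The chain rule gives $\Lambda_j=\sum_t\log(1+\tilde m_tb_t)$. The variable $\tilde m_t$ has the form (10), with the weights before time $t$ changed by at most $C\varepsilon$. By Lemma 1(b), $|\tilde m_t-m_t|\le C\varepsilon^2$. Since $b_t^2=1$ and $1+\tilde m_tb_t\ge c$, Taylor's formula yields

$$\log(1+\tilde m_tb_t)=m_tb_t-\tfrac12m_t^2+\big(\tilde m_t-m_t+\tfrac13\tilde m_t^3\big)(b_t-\tilde m_t)+O(\varepsilon^4).$$

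The terms containing $b_t-\tilde m_t$ are martingale differences bounded by $C\varepsilon^2$. Consequently,

$$E\big|\Lambda_j-\tfrac12|m|^2-\langle m,\zeta\rangle\big|\le C(\sqrt n\,\varepsilon^2+n\varepsilon^4)\le CN.\tag{12}$$

Call the level *ordinary* if $D\varepsilon^2\le N$, and *deep* otherwise. If $u\ge1/4$, all levels are ordinary.

*Step 3. Ordinary levels.* For a candidate $\theta'$, let $\Pi'$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $KD$ vectors

$$\big(\mathbf 1\{A_t=A\}\,\gamma_t^{\theta'}(i)\big)_{t=1}^n,$$

indexed by cells $A$ and states $i$. This projection and its rank $k'\le KD$ are $\mathcal F$-measurable. Define

$$\hat\Lambda_j=\tfrac12\max_{\theta'\in\mathcal N}\big(|\Pi'b|^2-k'\big).$$

With $v'=m-\Pi'm$ we have the identity

$$U:=2\hat\Lambda_j-|m|^2-2\langle m,\zeta\rangle=\max_{\theta'\in\mathcal N}\big\{|\Pi'\zeta|^2-k'-|v'|^2-2\langle v',\zeta\rangle\big\}.$$

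We argue conditionally on $\mathcal F$. By (11), the probability that $-|v'|^2-2\langle v',\zeta\rangle$ exceeds $2\tau^2\lambda$ is at most $e^{-\lambda}$. Combine this with Lemma 3, take a union over $\mathcal N$, and integrate the tail. By (9),

$$EU_+\le C\big(D\varepsilon^2+\sqrt{DH}+H\big)\le CN.$$

For a lower bound we use only $\theta^*$. The vector with coordinates $\sum_i\gamma_t^{\theta^*}(i)\mu_i(A_t)$ lies in the range of $\Pi^*$. Hence (10) and Lemma 1(b) give $|v^*|^2\le Cna^2\varepsilon^2\le CN$. Fixing the trajectory again,

$$E(|\Pi^*\zeta|^2\mid\mathcal F,\xi)\ge\sum_t\Pi^*_{tt}\big(1-\mu_{\xi_t}(A_t)^2\big)\ge k^*-CD\varepsilon^2 .$$

Also $E\langle v^*,\zeta\rangle=0$. Thus $EU\ge-CN$, and $E|U|=2EU_+-EU\le CN$. By (12),

$$E|\hat\Lambda_j-\Lambda_j|\le CN.\tag{13}$$

*Step 4. Deep levels.* Here $u<1/4$, $N\ge\sqrt n$ and $D>N^{1/(1-2u)}$. The term $D\varepsilon^2$ in Step 3 is now too large, so we use products of independent estimates.

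Let $w=\lceil C_1\log n\rceil$, with $C_1$ so large that $\rho^w\le n^{-3}$. Put $Z_t=(A_k:0<|k-t|\le w)$. Let $\beta(z)\in\mathbb R^K$ be the law of $\xi_t$ given $Z_t=z$, and put

$$p(z,A)=\sum_i\beta_i(z)f_i^j(A),\qquad y(z,A)=\sum_i\beta_i(z)\Delta_i(A).$$

Then $\delta\le p\le C$, $|y|\le C\varepsilon$, and

$$P(A_t=A,\ b_t=\pm1\mid Z_t=z)=\frac{p(z,A)\pm y(z,A)}{2D}.$$

Primes denote the same functions computed from a candidate. By Lemma 1(b), $|\beta^*-\beta|+|p^*-p|\le Ca$. For a function $F(z,A)$ write

$$I(F)=D^{-1}\sum_AE_ZF(Z,A),\qquad\|F\|^2=I(F^2),$$

where $Z$ has the law of $Z_t$.

Put $V=I(y^2/p)=E\big[(y/p)(Z_t,A_t)^2\big]\in[0,1]$. For $w<t\le n-w$, the variable $m_t$ differs from $(y/p)(Z_t,A_t)$ by at most $C\rho^w$. Mixing therefore gives $E\big||m|^2-nV\big|\le C\sqrt{nw}$. By (11), $E|\langle m,\zeta\rangle|\le C\sqrt n$. So (12) implies

$$E|\Lambda_j-nV/2|\le CN\sqrt{\log n}.\tag{14}$$

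It remains to estimate $V$. Keep the triples $(Z_t,A_t,b_t)$ for $t=3w,6w,\dots$ with $t\le n-w$. Their joint law is within $Cn^{-2}$ in total variation of the law of independent copies. Let $\nu=\lfloor n/(40w)\rfloor$. Form six disjoint samples: sample 0 of size $\nu$, and samples 1–5 of independent Poisson sizes with mean $\nu$. The probability that there are too few triples is at most $e^{-c\nu}$; in that case the estimate is set to zero.

The final estimate will be truncated to $[0,1]$, so events of probability $O(1/n)$ are harmless. We may thus treat the six samples as independent samples of independent triples.

Put $\lambda=\log(n\,\#\mathcal N)\le C(N^2/D)\log n$. We shall use

$$\varepsilon^2\le D/\nu,\qquad \lambda/(\nu a^6)\to0\ \text{ uniformly over deep levels}.\tag{15}$$

The first relation follows from $D^{1+2u}>N^{(1+2u)/(1-2u)}\ge N^{1+4u}\ge n$. For the second, $N^2/D<N^{(1-4u)/(1-2u)}$ gives

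$$\frac{\lambda}{\nu a^6}\le\frac{C(N^2/D)^{1+6u}\log^2n}{N^{1+4u}}\le CN^{-16u^2/(1-2u)}\log^2n .$$

*(i) Preliminary estimates.* Let $\hat p$ be the function $p'$ that minimizes, over the candidates, the average over sample 0 of

$$D^{-1}\sum_Bp'(Z_t,B)^2-2p'(Z_t,A_t).$$

This variable is bounded and has mean $\|p'-p\|^2-\|p\|^2$. By Hoeffding's inequality and (15), with probability $1-O(1/n)$,

$$\|\hat p-p\|^2\le Ca^2+C\sqrt{\lambda/\nu}\le Ca^2.\tag{16}$$

Let $\Gamma'=E_Z\beta'\beta'^{\mathsf T}+a^2\mathrm{Id}$, and let $\hat\Gamma'$ be its version with $E_Z$ replaced by the average over sample 0. The entries of $\Gamma'^{-1/2}\beta'\beta'^{\mathsf T}\Gamma'^{-1/2}$ have absolute values and second moments at most $a^{-2}$. By Bernstein's inequality and (15), with probability $1-O(1/n)$ all candidates satisfy

$$(1-a^2/2)\Gamma'\preceq\hat\Gamma'\preceq(1+a^2/2)\Gamma'.$$

Fix sample 0 in these events. Then $\phi'=\hat\Gamma'^{-1/2}\beta'$ satisfies

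$$|\phi'|\le1/a,\qquad E_Z\phi'\phi'^{\mathsf T}\preceq(1+a^2)\mathrm{Id}.\tag{17}$$

Define

$$q_A'=E_Z[\phi'(Z)y(Z,A)],\qquad g'(z,A)=\langle\phi'(z),q_A'\rangle,\qquad W'=D^{-1}\sum_A|q_A'|^2 .$$

By (17), $|q_A'|\le C\varepsilon$ and

$$\|y-g'\|^2\le\|y\|^2-W'+Ca^2\varepsilon^2.\tag{18}$$

For $\theta^*$, use $|q|^2\ge2\langle v,q\rangle-|v|^2$ with $v=(\hat\Gamma^*)^{1/2}\Delta(A)$. This gives

$$|q_A^*|^2\ge E_Zy^2-E_Z\big(y-\langle\beta^*,\Delta(A)\rangle\big)^2-Ca^2\varepsilon^2,$$

and hence

$$W^*\ge\|y\|^2-Ca^2\varepsilon^2.\tag{19}$$

*(ii) Choice of a candidate.* For each candidate and $k=1,\dots,4$ put

$$\hat q_{k,A}=\frac D\nu\sum_{t\in\text{sample }k}\mathbf 1\{A_t=A\}\,b_t\,\phi'(Z_t).$$

Since the sample sizes are Poisson, these vectors are independent over $(k,A)$. By (15) and (17),

$$E\hat q_{k,A}=q_A',\qquad E|\hat q_{k,A}|^2\le C\varepsilon^2+CD/\nu\le CD/\nu.\tag{20}$$

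The independent variables $T_A=\langle\hat q_{1,A},\hat q_{2,A}\rangle/D$ satisfy $\sum_AET_A=W'$ and $\sum_AET_A^2\le CD/\nu^2$. Truncate each at $\pm\nu^{-1}\sqrt{D/\lambda}$, and let $\hat W'$ be the sum of the truncated variables. Its bias is at most $C\sqrt{D\lambda}/\nu$. By Bernstein's inequality, with probability $1-O(1/n)$ all candidates satisfy $|\hat W'-W'|\le C\sqrt{D\lambda}/\nu$.

Fix samples 1 and 2 in this event. Choose a candidate that maximizes $\hat W'$, and write $\phi,g$ for its functions. By (18), (19) and (9),

$$\|y-g\|^2\le C\big(a^2\varepsilon^2+\sqrt{D\lambda}/\nu\big)\le C(N/n)\log^{3/2}n.\tag{21}$$

*(iii) The estimate of $V$.* For $v=g/\hat p$ we have

$$\frac{y^2}{p}-(2vy-v^2p)=\frac{(y-vp)^2}{p},\qquad y-vp=\frac{(y-g)p+y(\hat p-p)}{\hat p}.$$

Let $D_1=\min(D,N^4/D^2)$, which is a power of two. A bar will denote averaging in $A$, with $z$ fixed, within each cell of the partition into $D_1$ cells. If $D_1=D$, then $\bar p=p$. Otherwise $|p-\bar p|\le CD_1^{-u}=Ca^2$. Since $\|g\|\le C\varepsilon$, relations (16) and (21) show that

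$$V_1=I\big(2gy/\hat p-g^2\bar p/\hat p^2\big)\quad\text{satisfies}\quad|V-V_1|\le C(N/n)\log^{3/2}n.\tag{22}$$

Put $\hat g_k(z,A)=\langle\phi(z),\hat q_{k,A}\rangle$ for $k=3,4$, using the chosen candidate, and define

$$\hat V=\frac1\nu\sum_{t\in\text{sample }5}\Big[2b_t\,(\hat g_3/\hat p)(Z_t,A_t)-\overline{(\hat g_3\hat g_4/\hat p^2)}(Z_t,A_t)\Big].$$

Given samples 3 and 4, its mean is $I(2\hat g_3y/\hat p-\hat g_3\hat g_4\bar p/\hat p^2)$. Hence $E\hat V=V_1$. This conditional mean is an average of $D$ independent terms, bounded in absolute value by $C|\hat q_{3,A}|(\varepsilon+|\hat q_{4,A}|)$. By (15) and (20), its variance is at most $CD/\nu^2$.

The conditional variance of $\hat V$ is $1/\nu$ times the second moment of one summand. The first part of a summand has mean square at most $CD/\nu$. For fixed $z$ and $A$, the second part is an average of $D/D_1$ independent variables. Their means are at most $C|\phi(z)|^2\varepsilon^2$, and their variances are at most $C|\phi(z)|^4D^2/\nu^2$. By (17), $E_Z|\phi|^4\le C/a^2$. Therefore

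$$\operatorname{Var}\hat V\le C\Big(\frac D{\nu^2}+\frac{\varepsilon^4}{\nu a^2}+\frac{DD_1}{\nu^3a^2}\Big)\le\frac{CN^2}{\nu^2}.$$

The last inequality uses $\varepsilon^4/a^2\le\varepsilon^2\le D/\nu$ and $D\le N^2$. It also uses $DD_1\le N^2\sqrt D\le N^3$, $a^{-2}\le N^{2u}$ and $N^{1+2u}\le C\nu$.

Truncate $\hat V$ to $[0,1]$ and put $\hat\Lambda_j=n\hat V/2$. The variance bound, (14) and (22) give

$$E|\hat\Lambda_j-\Lambda_j|\le CN\log^{3/2}n.\tag{23}$$

Averaging over the auxiliary Poisson sizes removes the randomization without increasing the error.

*Step 5. Conclusion.* Put $\hat\ell_n=\hat\ell^J+\sum_{j=J}^{2J-1}\hat\Lambda_j$. There are $J\le C\log n$ levels. Inequality (4) follows from (6)–(8), (13) and (23). ∎

We next show that the exponents cannot be improved. The first two lower bounds are local, so they remain valid under identifiability conditions. Call $\theta_0=(Q,f_1^0,\dots,f_K^0)\in\Theta$ an *inner point* if its densities satisfy (1) with a lower bound larger than $\delta$ and a Hölder constant smaller than $L$.

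**Theorem 2.** *Let $\mathcal U$ be any neighbourhood in $\Theta$ of an inner point $\theta_0$. There is $c>0$, which may depend on $\theta_0$, such that for all large $n$ all estimates $\tilde\ell,\tilde h$ satisfy*

$$\sup_{\theta\in\mathcal U}E_\theta|\tilde\ell-\ell_n(\theta)|\ge cn^{d/(4s+d)},\tag{24}$$

$$\sup_{\theta\in\mathcal U}E_\theta|\tilde h-h(\theta)|\ge cn^{-4s/(4s+d)}\quad\text{if }s<d/4,\tag{25}$$

$$\sup_{\theta\in\Theta}E_\theta|\tilde h-h(\theta)|\ge cn^{-1/2}.\tag{26}$$

**Proof.** Take a smooth $\psi$ supported inside the unit cube, with $\int\psi=0$ and $\int\psi^2=1$. Divide the cube into $D=k^d$ equal cubes $A$, where $k=\lceil n^{2/(4s+d)}\rceil$. Let $\psi_A$ be the copy of $\psi$ on $A$ with the same height. For $\omega\in\{-1,1\}^D$ put

$$\Psi_\omega=\sum_A\omega_A\psi_A,\qquad f_i^\omega=f_i^0+\eta\Psi_\omega,\qquad\eta=c_1k^{-s},$$

and leave $Q$ unchanged. For small $c_1$ and large $n$, the resulting parameters $\theta_\omega$ lie in $\mathcal U$.

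Let $\bar P$ be the uniform mixture of their sample laws $P_\omega$, and let $P_0$ be the sample law under $\theta_0$. Revealing the chain can only increase the chi-square divergence. With independent uniform $\omega,\omega'$,

$$1+\chi^2(\bar P,P_0)\le E\prod_{t=1}^n\Big(1+\eta^2\sum_A\omega_A\omega_A'\int\frac{\psi_A^2}{f^0_{\xi_t}}\Big)\le\exp\frac{n^2\eta^4}{2\delta^2D}\le\exp\frac{c_1^4}{2\delta^2}.$$

Here we used $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$. Fix $c_1$ so small that the total variation distance between $\bar P$ and $P_0$ is at most $1/4$.

We have $E_\omega\Psi_\omega(X_1)=E_0\Psi_\omega(X_1)+\eta$. Let $B_\omega$ be the event that the sample mean of $\Psi_\omega$ exceeds $E_0\Psi_\omega(X_1)+\eta/2$. By Hoeffding's lemma and Lemma 1(c), both $P_0(B_\omega)$ and $P_\omega(B_\omega^c)$ are at most $e^{-3z}$, where $z=c_2n\eta^2\ge cn^{d/(4s+d)}$. Hence, uniformly in $\omega$,

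$$P_\omega\{\ell_n(\theta_\omega)-\ell_n(\theta_0)\le2z\}\le P_\omega(B_\omega^c)+e^{2z}P_0(B_\omega)\to0.\tag{27}$$

Let $R$ be the left side of (24). The test that rejects $P_0$ when $\tilde\ell-\ell_n(\theta_0)>z$ has, against $\bar P$, a sum of error probabilities at most $2R/z+o(1)$. This sum is at least $3/4$, which proves (24).

Apply (24) to $\tilde\ell=-n\tilde h$ and use Lemma 2. This gives (25), since $\sqrt n=o(n^{d/(4s+d)})$ for $s<d/4$.

For (26), take all $f_i$ equal to $1+v\psi$, so that the observations are independent. At a small fixed $v_0>0$ the derivative of the entropy is $-\int\psi\log(1+v_0\psi)<0$. For a small $c_3>0$, the values $v_0$ and $v_0+c_3n^{-1/2}$ give sample laws within total variation distance $1/2$. Their entropies differ by at least $cn^{-1/2}$, and (26) follows. ∎

Above the threshold, neither the number of states nor the other constants need be known.

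**Theorem 3.** *Let $d\le3$. There is one sequence of estimates $\check h_n$ with the following property. Consider any stationary sequence with chain dependence whose chain is finite and regular, and whose conditional densities on $[0,1]^d$ are bounded away from zero and Hölder continuous of some order greater than $d/4$. Then*

$$\sqrt n\,E_\theta\big|\check h_n+n^{-1}\ell_n(\theta)\big|\to0,\qquad\sqrt n\,(\check h_n-h(\theta))\Rightarrow N(0,\sigma^2(\theta)).$$

**Proof.** Let $\Theta_k$ be the class (1) with $K=r=L=k$, $\delta=1/(2k^2)$ and $s=d/4+1/(4k)$. A state can be split into equally likely copies without changing the law of the observations. Thus every sequence in the theorem has a representation in $\Theta_k$ for all large $k$.

Theorem 1 gives statistics $\hat\ell_{n,k}$ and increasing integers $n_k$ such that $\sup_{\Theta_k}E|\hat\ell_{n,k}-\ell_n|\le\sqrt n/k$ for $n\ge n_k$. Put $\check h_n=-\hat\ell_{n,k}/n$ for $n_k\le n<n_{k+1}$. This proves the first assertion, and Lemma 2 gives the second. ∎

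Theorem 1 also lets us measure from the data how accurately a proposed model approximates the true law. Put $R_n=n^{-4s/(4s+d)}\log^\kappa n$.

**Theorem 4.** *For a given $\theta_0\in\Theta$, the statistic $\hat{\mathcal K}=(\hat\ell_n-\ell_n(\theta_0))/n$ satisfies, for all $\theta\in\Theta$ and $n\ge2$,*

$$E_\theta|\hat{\mathcal K}-\mathcal K(\theta,\theta_0)|\le C\Big(R_n+\sqrt{\mathcal K(\theta,\theta_0)\,n^{-1}\log n}\Big).\tag{28}$$

*For each $\alpha\in(0,1)$ there is $C_\alpha$ such that the test $\hat{\mathcal K}>C_\alpha R_n$ has level $\alpha$ at $\theta_0$ and power at least $1-\alpha$ whenever $\mathcal K(\theta,\theta_0)\ge2C_\alpha R_n$.*

*If $\theta_0$ is an inner point, there is $c=c(\theta_0)>0$ such that, for large $n$, every test has a sum of error probabilities at least $3/4$ against some $\theta\in\Theta$ with $\mathcal K(\theta,\theta_0)\ge cn^{-4s/(4s+d)}$.*

**Proof.** Write $\mathcal K=\mathcal K(\theta,\theta_0)$ and $S_t=Y_t(\theta)-Y_t(\theta_0)$. Then $E_\theta S_t=\mathcal K$. Given the past, $S_t$ is a bounded log-likelihood ratio, so $E_\theta S_t^2\le C\mathcal K$. By (3),

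$$\operatorname{Var}_\theta\sum_{t=1}^nS_t\le Cn\sum_{k\ge0}\min(\mathcal K,\rho^k)\le C(n\mathcal K\log n+1).$$

Together with (3) and (4), this gives (28). The bounds on level and power follow from Markov's inequality, since $n^{-1}\log n\le CR_n$.

For the last assertion, use the parameters $\theta_\omega$ from Theorem 2. The negative part of $\ell_n(\theta_\omega)-\ell_n(\theta_0)$ has $P_\omega$-mean at most one. So (27) and (3) give $\mathcal K(\theta_\omega,\theta_0)\ge z/n$ for large $n$, while $\bar P$ is within $1/4$ of $P_0$ in total variation. ∎

Under (1), hidden chain dependence therefore leaves the minimax exponent for entropy unchanged, even where the hidden parameters cannot be recovered. For $s\le d/4$ we do not know whether a logarithmic factor in (5) is necessary. For the entropy rate, the restriction $s\le1$ costs nothing when $d\le3$, since the rate $n^{-1/2}$ is already attained; higher smoothness for $d\ge4$ is not treated. The estimates search over large nets, and we make no claim that they can be computed quickly or that $\sigma^2(\theta)$ is the least possible asymptotic variance.
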